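# A SHORT PROOF OF THE CONVERGENCE OF THE TURNING-BAND METHOD FOR ANISOTROPIC FRACTIONAL BROWNIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Biermé, Moisan and Richard (2015) for turning-band simulations of anisotropic fractional Brownian fields, and of the accompanying convergence rates. The bound on the Kolmogorov distance follows from one concavity inequality, which replaces the original constant $2$ by the optimal constant $1/2$. The rates follow from two integrations by parts. For an angular precision $\varepsilon$ and a minimal Hurst index $H$, the error is $O(\varepsilon)$ when the field parameters are piecewise $\mathcal C^1$, and $O(\varepsilon^{1+\min(2H,1)})$ when they are piecewise $\mathcal C^2$. These bounds imply the original ones. They involve neither the smallest gap between bands nor a logarithm at $H=1/2$.

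*2020 Mathematics Subject Classification.* 60G60; 60G22; 65D30.

*Key words and phrases.* Turning bands; fractional Brownian field; Kolmogorov distance; Peano kernel.

## 1. Introduction

Anisotropic fractional Brownian fields (AFBF) were defined by Bonami and Estrade (2003). They extend the fractional Brownian motion (FBM) to textures whose amplitude and roughness depend on the direction. Biermé, Moisan and Richard (2015), referred to below as BMR, proposed to simulate them with the turning-band method of Matheron (1973), that is, by summing independent FBM running along finitely many directions. Polisano *et al.* (2014) used this construction to synthesize locally oriented textures.

The method is justified by Theorem 2.2 of BMR, which reduces the simulation error to an error on semi-variograms. The latter is estimated in their Proposition 2.3 and, for the so-called elementary fields, in Proposition 4 of their Supplementary Materials. We prove all three results, without using any statement of BMR. There are two issues to address.

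The first one is the comparison of two centered normal laws. BMR estimate the normal density and distinguish several cases according to the ratio of the variances. Similar bounds are known from Stein's method (Nourdin and Peccati, 2012; Ley *et al.*, 2017) and from Pinsker's inequality (Devroye *et al.*, 2018). We only use the concavity of $z\mapsto\mathbb P(|N|\le z)$, where $N$ is standard normal. This is an integrated form of the classical comparison of laws through their density ratio (see Dümbgen *et al.*, 2021, Inequality (2)), and we do not claim that principle as new.

The second issue, which takes most of the work in BMR, is the error of a quadrature rule whose integrand has a moving singularity. BMR locate the singularity among the nodes, apply the trapezoidal estimate cell by cell, and compare the resulting sums with integrals over neighboring cells. This brings in the smallest gap between nodes and a special case at $H=1/2$. The argument is written for elementary fields and then adapted to general ones.

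We instead write the whole error as one integral against a sawtooth function. This is Peano's kernel method, which underlies the inequality of Koksma (1942) and was applied to weakly singular integrands by Feldstein and Miller (1971). Choosing a nonnegative primitive of the sawtooth, we only need a lower bound on the second derivative of the integrand. A single computation then covers general fields, all meshes and all values of $H$.

## 2. The turning-band method

### 2.1. Anisotropic fractional Brownian fields

Write $u(\theta)=(\cos\theta,\sin\theta)$. Let $c$ and $h$ be measurable functions on $[-\pi/2,\pi/2]$, with values in $[0,+\infty)$ and $(0,1)$ respectively. Define a spectral density almost everywhere on $\mathbb R^2$ by
$$f(r\,u(\theta))=c(\theta)\,|r|^{-2h(\theta)-2},\qquad r\in\mathbb R\setminus\{0\},\quad |\theta|<\pi/2 .$$
The associated AFBF is the centered Gaussian field $X$ with stationary increments, $X(0)=0$ a.s., and semi-variogram
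$$v_X(x)=\tfrac12\,\mathbb E\big(X(x)^2\big)=\tfrac12\int_{\mathbb R^2}|e^{ix\cdot\zeta}-1|^2f(\zeta)\,d\zeta .$$
This integral is assumed finite, and we exclude the null field, for which $c=0$ almost everywhere.

We recall the classical formula (Samorodnitsky and Taqqu, 1994, Section 7.2)
$$\int_{\mathbb R}\frac{|e^{irt}-1|^2}{|r|^{2H+1}}\,dr=\gamma(H)|t|^{2H},\qquad \gamma(H)=\frac{\pi}{H\Gamma(2H)\sin(H\pi)}, \tag{1}$$
valid for $t\in\mathbb R$ and $H\in(0,1)$. As in BMR, it gives the following representation.

**Proposition 2.1.** *For all $x\in\mathbb R^2$,*
$$v_X(x)=\int_{-\pi/2}^{\pi/2}g_x(\theta)\,d\theta,\qquad g_x(\theta)=\tfrac12\gamma(h(\theta))\,c(\theta)\,|x\cdot u(\theta)|^{2h(\theta)} . \tag{2}$$
*In particular, $v_X(x)>0$ for $x\ne0$.*

*Proof.* Substitute $\zeta=r\,u(\theta)$, so that $d\zeta=|r|\,dr\,d\theta$, and apply (1). □

### 2.2. Turning-band fields

Let $\Theta=(\theta_i)_{1\le i\le n}$ be increasing orientations in $[-\pi/2,\pi/2]$, and let $\Lambda=(\lambda_i)_{1\le i\le n}$ be nonnegative weights. Let $Y_1,\dots,Y_n$ be independent FBM of orders $h(\theta_i)$. Thus $Y_i$ is centered Gaussian, $Y_i(0)=0$ a.s., and $\mathbb E\big((Y_i(t)-Y_i(s))^2\big)=|t-s|^{2h(\theta_i)}$. We set
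$$X_{\Theta,\Lambda}(x)=\sum_{i=1}^n\sqrt{\lambda_i\gamma(h(\theta_i))c(\theta_i)}\;Y_i(x\cdot u(\theta_i)),\qquad v_{\Theta,\Lambda}(x)=\sum_{i=1}^n\lambda_i\,g_x(\theta_i).$$
The simulation error is measured by the Kolmogorov distance
$$d_{Kol}(U,V)=\sup_{t\in\mathbb R}|\mathbb P(U\le t)-\mathbb P(V\le t)| .$$

**Theorem 2.2.** *The field $X_{\Theta,\Lambda}$ is centered Gaussian, vanishes a.s. at $0$, and has stationary increments with semi-variogram $v_{\Theta,\Lambda}$. For every $x\neq0$,*
$$d_{Kol}\big(X_{\Theta,\Lambda}(x),X(x)\big)\le\frac12\,\frac{|v_X(x)-v_{\Theta,\Lambda}(x)|}{\max\big(v_X(x),v_{\Theta,\Lambda}(x)\big)} . \tag{3}$$
*If $v_{\Theta_n,\Lambda_n}\to v_X$ pointwise, then the finite dimensional distributions of $X_{\Theta_n,\Lambda_n}$ converge to those of $X$.*

*Proof.* The field $X_{\Theta,\Lambda}$ is linear in the $Y_i$, so it is centered Gaussian and vanishes at $0$. By independence,
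$$\tfrac12\,\mathbb E\big((X_{\Theta,\Lambda}(x)-X_{\Theta,\Lambda}(y))^2\big)=v_{\Theta,\Lambda}(x-y).$$
By polarization, the centered Gaussian field $X_{\Theta,\Lambda}(\cdot+x_0)-X_{\Theta,\Lambda}(x_0)$ therefore has covariance
$$v_{\Theta,\Lambda}(x)+v_{\Theta,\Lambda}(y)-v_{\Theta,\Lambda}(x-y).$$
This does not depend on $x_0$, so the increments are stationary. It tends to the covariance of $X$ when the semi-variograms converge, and centered Gaussian vectors converge in law when their covariances do.

For (3), let $\sigma\le\tau$ be the standard deviations of the two variables, and let $\rho=\sigma/\tau$. The right-hand side of (3) is $\frac12(1-\rho^2)$. If $\sigma=0$, both sides equal $\frac12$. Otherwise, let $G(z)=\mathbb P(|N|\le z)$ with $N$ standard normal. This function vanishes at $0$ and is concave on $[0,+\infty)$, since the normal density decreases there. Hence $G(\rho z)\ge\rho\,G(z)$. With $z=|t|/\sigma$, the two distribution functions differ at $t$ by
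$$\tfrac12\big(G(z)-G(\rho z)\big)\le\tfrac12(1-\rho)\,G(z)\le\tfrac12(1-\rho^2). \qquad\square$$

The bound of BMR is $2|v_X(x)-v_{\Theta,\Lambda}(x)|/v_X(x)$, which is at least four times the one in (3). The constant $\frac12$ cannot be lowered, since equality holds for a single band orthogonal to $x$.

### 2.3. Approximation error

Fix an interval $I=[\alpha_1,\alpha_2]\subset[-\pi/2,\pi/2]$ outside which $c$ vanishes, for instance $I=[-\pi/2,\pi/2]$. For orientations in $I$, put $\theta_0=\alpha_1$, $\theta_{n+1}=\alpha_2$ and
$$\varepsilon_\Theta=\max_{0\le i\le n}(\theta_{i+1}-\theta_i).$$
The condition on $I$ spells out the requirement of BMR that $\theta_0$ and $\theta_{n+1}$ be chosen according to $c$.

Let $H\in(0,1)$ be a lower bound for $h$, such as its minimum. We say that $c$ and $h$ are *piecewise $\mathcal C^k$* if, up to finitely many points, $I$ is a finite disjoint union of intervals of positive length, called *pieces*, with the following property. The restrictions of $c$ and $h$ to each piece extend to $\mathcal C^k$ functions on its closure, with $h<1$.

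The weights are defined piece by piece. Let $t_1<\dots<t_m$ be the orientations lying in a piece with endpoints $t_0=a$ and $t_{m+1}=b$. If $m\geq 1$, choose cut points
$$\xi_0=a,\qquad \xi_i\in[t_i,t_{i+1}]\quad(1\le i<m),\qquad \xi_m=b,$$
and give $t_i$ the weight $\xi_i-\xi_{i-1}$. An orientation lying in no piece gets the weight $0$. We call these *Riemann weights*, and we call them *trapezoidal* when $\xi_i=(t_i+t_{i+1})/2$ for $1\le i<m$.

**Proposition 2.3.** *Let $T\subset\mathbb R^2$ be compact, and let $\beta=\min(2H,1)$. The following bounds hold for all $x\in T$, with a constant $C_T$ independent of $\Theta$ and $\Lambda$.*

*(i) If $c$ and $h$ are piecewise $\mathcal C^1$, then for any Riemann weights,*
$$|v_X(x)-v_{\Theta,\Lambda}(x)|\le C_T\,\varepsilon_\Theta . \tag{4}$$

*(ii) If $c$ and $h$ are piecewise $\mathcal C^2$, then for the trapezoidal weights,*
$$|v_X(x)-v_{\Theta,\Lambda}(x)|\le C_T\,\varepsilon_\Theta^{1+\beta}. \tag{5}$$

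The proof is given in Appendix A. As a comparison, let $\delta_\Theta=\min_{1\le i<n}(\theta_{i+1}-\theta_i)$. The orders of the bounds are as follows.

| Assumption | BMR | Proposition 2.3 |
|---|---|---|
| piecewise $\mathcal C^1$ | $\varepsilon_\Theta^{\beta}$ | $\varepsilon_\Theta$ |
| piecewise $\mathcal C^2$, $H\ne1/2$ | $\varepsilon_\Theta^{1+\beta}+\varepsilon_\Theta^3\delta_\Theta^{\beta-2}$ | $\varepsilon_\Theta^{1+\beta}$ |
| piecewise $\mathcal C^2$, $H=1/2$ | $\varepsilon_\Theta^{2}+\varepsilon_\Theta^3\delta_\Theta^{-1}\lvert\log\delta_\Theta\rvert$ | $\varepsilon_\Theta^{2}$ |

Since $\varepsilon_\Theta\le\pi$ and $\beta\le1$, each bound in the last column implies that of BMR. Moreover, $\Theta$ is no longer required to contain the singular points of $c$ and $h$.

**Corollary 2.4.** *If $h\equiv H$, then $\sup_{x\in\mathbb R^2}d_{Kol}(X_{\Theta,\Lambda}(x),X(x))$ is at most $C\varepsilon_\Theta$ in case (i) and at most $C\varepsilon_\Theta^{1+\beta}$ in case (ii), with $C$ independent of $\Theta$ and $\Lambda$.*

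*Proof.* The distance is zero at $x=0$. Both semi-variograms are homogeneous of degree $2H$, so the right-hand side of (3) only depends on $x/|x|$. By (2), $v_X$ is continuous and positive on the unit circle. It remains to apply Proposition 2.3 with $T$ equal to this circle. □

Elementary fields correspond to $h\equiv H$ and $c=\mathbf 1_I$, with $I$ as the only piece. The two families of weights in Proposition 4 of BMR are obtained by taking for $\xi_i$, $1\le i<n$, the right endpoints and the midpoints of $[\theta_i,\theta_{i+1}]$, respectively. Hence Corollary 2.4 contains that proposition.

## 3. Conclusion

We have recovered the convergence theorem of BMR from one concavity inequality, and its rates from two integrations by parts. The argument needs no estimate of the normal density, no summation of cell errors, and no separate treatment of elementary fields or of $H=1/2$. It also shows that the largest angular gap alone controls the error. This is the quantity constrained by the band selection algorithm of BMR, so the rates apply to the selected bands however unevenly they are spaced.

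## Appendix A: proof of Proposition 2.3

The case $x=0$ is trivial. Fix $x\in T\setminus\{0\}$ and a piece with endpoints $a<b$. Write $\varepsilon=\varepsilon_\Theta$, and let $g$ be the continuous extension of $g_x$ from the piece to $[a,b]$. As there are finitely many pieces, it is enough to bound
$$E=\int_a^bg(\theta)\,d\theta-\sum_{i=1}^m(\xi_i-\xi_{i-1})\,g(t_i).$$
The constants $C$ and those in $O(\cdot)$ do not depend on $x\in T$, $\Theta$ or $\Lambda$. Second derivatives are only used in case (ii). If the piece contains no orientation, then $\varepsilon\ge b-a$ and $|E|\le C$, so both bounds hold. We thus assume $m\ge1$.

### A.1. Derivatives of the integrand

Let $\phi=\arg x$, and write $g=A\,s^p=A\,e^\psi$ with
$$p=2h,\qquad s=|\cos(\theta-\phi)|,\qquad \psi=p\log s,\qquad A=\tfrac12\gamma(h)\,c\,|x|^p .$$
The functions $A$, $A'$ and $A''$ are uniformly bounded, because $|x|^p\big|\log|x|\big|^j$ is bounded for $x\in T\setminus\{0\}$, $\beta\le p\le2$ and $j=0,1,2$. Where $s\ne0$,
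$$\psi'=-p\tan(\theta-\phi)+p'\log s,\qquad \psi''=-p\,s^{-2}-2p'\tan(\theta-\phi)+p''\log s .$$
Since $\tan^2(\theta-\phi)=s^{-2}-1$ and $|\log s|\le Cs^{-\beta/2}$, we get
$$g'=(A'+A\psi')\,s^p=O(s^{p-1}),$$
$$g''=\big(A''+2A'\psi'+A(\psi'^2+\psi'')\big)s^p=A\,p(p-1)\,s^{p-2}+O(s^{p-1-\beta/2}).$$

Let $d=d(\theta)$ be the distance from $\theta$ to $\phi+\pi/2+\pi\mathbb Z$, so that $s=\sin d\ge2d/\pi$. We have $A\ge0$, and $p\ge\beta$ gives both $s^p\le s^\beta$ and $p(1-p)\le1-\beta$. Hence, with $(g'')^-=\max(-g'',0)$,
$$|g'|\le C\,d^{\beta-1},\qquad (g'')^-\le C\big((1-\beta)\,d^{\beta-2}+d^{\beta/2-1}\big). \tag{6}$$
As $b-a\le\pi$, we have $\int_a^bF(d(\theta))\,d\theta\le2\int_0^{\pi/2}F(t)\,dt$ for any measurable $F\ge0$. Integrating (6) over subsets of $[a,b]$ therefore gives
$$\int_a^b|g'|\le C,\qquad \int_{\{d\le\varepsilon\}}|g'|\le C\varepsilon^\beta,\qquad \int_{\{d>\varepsilon\}}(g'')^-\le C\varepsilon^{\beta-1}. \tag{7}$$
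For the last bound, we used $1\le\pi\varepsilon^{\beta-1}$ and $\int_\varepsilon^{\infty}(1-\beta)t^{\beta-2}\,dt\le\varepsilon^{\beta-1}$, both valid for all $\beta\in(0,1]$.

The function $g$ is continuous and is $\mathcal C^1$ outside at most two points. By (7), it is thus absolutely continuous.

### A.2. First integration by parts

Define the sawtooth $K(\theta)=\xi_i-\theta$ for $\theta\in(t_i,t_{i+1})$ and $0\le i\le m$. Then $|K|\le\varepsilon$. Integrating by parts on each of these intervals, and using $\xi_0=a$ and $\xi_m=b$, we obtain
$$\int_a^bKg'=\int_a^bg+\sum_{i=0}^m\Big[(\xi_i-\theta)\,g(\theta)\Big]_{t_i}^{t_{i+1}}=E. \tag{8}$$
Hence $|E|\le\varepsilon\int_a^b|g'|\le C\varepsilon$, which proves (4).

### A.3. Second integration by parts

For trapezoidal weights, $K$ has zero mean on $(t_i,t_{i+1})$ for $1\le i<m$. The primitive $L(\theta)=\int_{t_1}^\theta K$ then vanishes at $t_1,\dots,t_m$, so that $|L|\le\varepsilon^2$ on $[a,b]$.

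By (7), the set $\{d\le\varepsilon\}$ contributes at most $C\varepsilon^{1+\beta}$ in absolute value to the left-hand side of (8). Its complement in $[a,b]$ consists of at most two intervals. Let $J$ be one of them. For either sign, $M=\varepsilon^2\pm L$ is a primitive of $\pm K$ with $0\le M\le2\varepsilon^2$. By (6) and (7),
$$\pm\int_JKg'=\big[Mg'\big]_{\inf J}^{\sup J}-\int_JMg''\le4\varepsilon^2\sup_J|g'|+2\varepsilon^2\int_J(g'')^-\le C\varepsilon^{1+\beta}.$$
Hence $|E|\le C\varepsilon^{1+\beta}$, which proves (5). □
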